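# Identifying nonparametric causal effects under unrestricted confounding using an instrument from an auxiliary dataset

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose one dataset records a treatment and an outcome, and another records an instrument and the treatment. Shuai, Luo, Li and He (2023) identified a finite-dimensional causal parameter in this design, under a restriction on the confounders that makes the control function linear. We allow the dose-response function to be any measurable function and leave the dependence between the disturbances unrestricted. For a bounded treatment and a finite-valued instrument that raises it above a reference level, the two datasets determine the entire joint law of instrument, treatment and outcome. The only possible exceptions are instrument probabilities on a countable union of algebraic hypersurfaces. For a binary instrument the exceptions are countable, and this is sharp. With an additive first stage and a generic continuous instrument, the dose-response function is identified up to a constant. We also give a consistent estimator and an extension to unbounded treatments.

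*Key words and phrases:* Control function, data fusion, generic identification, instrumental variable, triangular model.

## 1. Introduction

An observed association between a treatment and an outcome may be produced by unrecorded common causes. An instrumental variable helps to separate the causal part of the association, because it moves the treatment while being independent of those causes and having no other route to the outcome.

When all three variables are measured on the same units, the control function method works in nonparametric models (Newey, Powell and Vella, 1999; Imbens and Newey, 2009; Sunada, 2026). Even a discrete instrument can be informative about a continuous treatment (Torgovitsky, 2015; D'Haultfœuille and Février, 2015; Loh, 2019).

Often the variables are spread over several datasets. Two-sample methods combine an instrument–treatment sample with an instrument–outcome sample (Angrist and Krueger, 1992; Sun and Miao, 2022; Schur et al., 2026). Li et al. (2024) borrow an instrument from a second population, in which the outcome is also recorded. All of these observe the instrument together with the outcome somewhere. Lee (2019) allows more general observation patterns and derives sharp bounds for variables with finite range.

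The closest work to ours is Shuai et al. (2023), who obtained point identification when the instrument and the outcome are never observed together. Their Theorem 1 assumes a dose-response function known up to finitely many coefficients, an additive first stage, a rank condition, and an untested proportionality between conditional means of the unobservables. We know of no later result that removes these assumptions in this design. Related methods use a latent instrument or none, and rely on linear models with normal errors or independent factors (Ebbes et al., 2005; Lewbel, Schennach and Zhang, 2024).

In this paper we show that, for a bounded treatment, the missing instrument–outcome margin is typically determined by the other two.

- Theorem 1 treats finite-valued instruments and needs none of the four assumptions above. It holds for **every** confounding law and **every** measurable dose-response function, outside a null set of instrument probabilities. Examples 2 and 3 show that neither the exceptional set nor the support condition can be removed.
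- Theorem 2 treats continuous instruments, again with unrestricted confounding.
- Theorem 4 treats unbounded treatments with a binary instrument, and covers Gaussian and latent class confounders.

We use functions of the treatment that have mean zero given the control variable. This is in the spirit of functional differencing (Bonhomme, 2012). These functions yield finite linear relations among translates of the conditional outcome laws, with coefficients that are monomials in the instrument odds. For generic odds each relation splits monomial by monomial. Identification outside an algebraic set is familiar from latent structure models (Allman, Matias and Rhodes, 2009), and Loh (2019) proves generic identification with complete instrumental variable data by varying the error law. Here the error law is fixed and arbitrary, and only the law of the instrument varies.

Section 2 sets out the model and Section 3 gives the identification results. Section 4 treats estimation, Section 5 unbounded treatments, and Section 6 what remains open. All proofs are in the Supplementary Material at the end.

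## 2. Notation and Model

Let $Z$ be the instrument, $A$ a scalar treatment and $Y$ a scalar outcome, with joint law $P$. The auxiliary dataset $\mathcal O_1$ contains $n_1$ independent copies of $(Z,A)$. The primary dataset $\mathcal O_2$ contains $n_2$ independent copies of $(A,Y)$. We consider the model

$$
Y=g(A)+W,\qquad A=T_Z(V),\qquad Z\perp\!\!\!\perp (V,W). \tag{2.1}
$$

Here $g$ is an unknown Borel function, and each $T_z$ is an unknown continuous, strictly increasing function. The dependence between the scalar disturbances $V$ and $W$ is arbitrary, and $W$ need not have a density or any moment. The potential outcomes are $Y_a=g(a)+W$, so the causal effects are the differences $g(a')-g(a)$.

We call the first stage *additive* if

$$
A=M+V,\qquad M=m(Z). \tag{2.2}
$$

The model of Shuai et al. (2023) is the special case of (2.2) with

$$
g=\boldsymbol\alpha^{\mathrm T}\mathbf b,\qquad V=\mathbf l^{\mathrm T}\mathbf U+\varepsilon,\qquad W=\boldsymbol\beta^{\mathrm T}\mathbf U+\eta, \tag{2.3}
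$$

where $\mathbf b$ is a known vector of functions and $Z,\mathbf U,\varepsilon,\eta$ are independent.

We regard $V=T_Z^{-1}(A)$ as a function of $(Z,A)$. Let $g^*$ be a Borel function and $P^*$ a law of $(Z,A,Y)$, and put $W^*=Y-g^*(A)$. We call the pair $(g^*,P^*)$ *compatible* if $P^*$ has the two observed margins and $Z\perp\!\!\!\perp(V,W^*)$ under $P^*$.

Every structure of the form (2.1) that reproduces the margins gives a compatible pair, even if it is written with another first-stage disturbance $V^*$. Indeed, the distribution functions satisfy $F_{A\mid Z}(A\mid Z)=F_V(V)=F_{V^*}(V^*)$. Hence $V=F_V^{-1}\{F_{V^*}(V^*)\}$ is almost surely a function of $V^*$.

**Definition 1.** The data combination is *lossless* if, for every compatible pair, $P^*=P$ and $g^*(A)-g(A)$ is almost surely a function of $V$.

This is the strongest possible conclusion. If $\delta(A)$ is a function of $V$, then $(g+\delta,P)$ is compatible, so even complete data cannot distinguish $g+\delta$ from $g$.

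## 3. Identification

### 3.1 Review of the control function projection

In model (2.3) with centred disturbances, Shuai et al. (2023) assume that $E(\mathbf U\mid A)$ is a constant vector times $E(\varepsilon\mid A)$. Then $E(W\mid A)=\rho\,C(A)$ for a constant $\rho$, where $C(A)=E(V\mid A)$ is identified from $\mathcal O_1$. If $\mathbf b(A)$ and $C(A)$ are linearly independent, regressing $Y$ on them recovers $\boldsymbol\alpha$.

This assumption is restrictive. It gives

$$
0=E\{e^{isA}(W-\rho V)\}=E(e^{isM})\,E\{e^{isV}(W-\rho V)\}\qquad(s\in\mathbb R).
$$

For bounded $M$ the first factor has isolated zeros, so $E(W\mid V)=\rho V$. Any nonlinear control function is therefore excluded.

We eliminate the control function instead of modelling it. Suppose that $E\{\psi(A)\mid V\}=0$, a property that depends only on the law of $(Z,A)$. Then $E\{\psi(A)\mid V,W\}=0$, and so

$$
E\big[\psi(A)\,e^{it\{Y-g(A)\}}\big]=0\qquad(t\in\mathbb R). \tag{3.1}
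$$

Thus $\psi(A)$ acts as an instrument that can be evaluated in the primary dataset. The question is whether these equations determine $g$.

### 3.2 Identification with a discrete instrument

Let $Z$ take the values $0,\dots,K$ with positive probabilities $p_0,\dots,p_K$, where $K\ge1$. Write $x_z=p_z/p_0$ for the odds and $x=(x_1,\dots,x_K)$.

**Assumption 1.** $V$ takes values in a compact interval $\mathcal V=[v_-,v_+]$, and $T_z(v)>T_0(v)$ for all $v\in\mathcal V$ and $z=1,\dots,K$.

This assumption concerns the first stage only.

**Example 1.** In the additive model (2.2), suppose $A$ is bounded and $M$ is finite-valued and not constant. Then Assumption 1 holds with $M$ as the instrument and its smallest value as the reference level. No condition on the confounders is needed.

Recall that numbers are *algebraically independent* over a field if they satisfy no nonzero polynomial with coefficients in that field.

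**Theorem 1.** *Fix $T_0,\dots,T_K$ and any law of $(V,W)$ satisfying Assumption 1. There is a countable field $\mathbb K\subset\mathbb R$ such that, whenever $x_1,\dots,x_K$ are algebraically independent over $\mathbb K$, the data combination is lossless for every Borel function $g$. In that case the two datasets identify the law of $(Z,A,Y)$ and the effects*

$$
g\{T_z(v)\}-g\{T_0(v)\}\qquad(z=1,\dots,K)
$$

*for almost every value $v$ of $V$. The exceptional odds lie in a countable union of algebraic hypersurfaces, which is a Lebesgue null set. For a binary instrument there are at most countably many of them.*

Since $P$ is recovered, every complete-data identification result for this model carries over to the two datasets. Two consequences for the additive model are as follows.

**Corollary 1.** *In Example 1, let $M$ take the values $0=m_0<\dots<m_K$, with odds outside the exceptional set.*

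*(i) Let $g=\boldsymbol\alpha^{\mathrm T}\mathbf b$ with $\mathbf b$ known. Then $\boldsymbol\alpha$ is identified if and only if no $\mathbf u\neq0$ satisfies $\mathbf u^{\mathrm T}\{\mathbf b(V+m_z)-\mathbf b(V)\}=0$ almost surely for all $z$. In particular, if $V$ is continuously distributed, a binary instrument identifies a polynomial $g$ of any degree up to its intercept.*

*(ii) Suppose $V$ has a positive density on $\mathcal V$. Suppose also that two values $0<m_y<m_z\le v_+-v_-$ have an irrational ratio. Then an arbitrary Borel $g$ is identified almost everywhere up to an additive constant.*

The next two examples show that Theorem 1 is sharp in two respects.

**Example 2 (any countable set can be exceptional).** Let $\pi_1,\pi_2,\ldots\in(0,1)$, and partition $[0,1)$ into intervals $I_j$ of positive length. Let $A=Z+V$, with $Z$ binary and $V$ uniform on $[0,2)$. For $s\in I_j$ put

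$$
W\mid V=s\ \sim\ \mathrm U[0,\pi_j],\qquad W\mid V=s+1\ \sim\ \mathrm U[\pi_j,1].
$$

Suppose $p_1=\pi_j$. Let $\delta$ equal $-p_0$ on $I_j$, $p_1$ on $I_j+2$, and zero elsewhere. For $s\in I_j$ put

$$
W^*\mid V=s\ \sim\ \mathrm U[p_0,1],\qquad W^*\mid V=s+1\ \sim\ \mathrm U[0,p_0],
$$

and elsewhere give $W^*$ the conditional law of $W$.

Given $A=s$, $s+1$ or $s+2$, both $W-\delta(A)$ and $W^*$ have the law $\mathrm U[p_0,1]$, $\mathrm U[0,1]$ or $\mathrm U[0,p_0]$, respectively. So $g+\delta$ reproduces both margins, although it changes $g(s+1)-g(s)$ by $p_0$. For this single confounding law, identification fails at every $\pi_j$.

**Example 3 (Assumption 1 cannot be dropped).** Let $A=Z+V$ with $Z$ binary, and let $V$ and $W$ be independent with the standard logistic density $f$. Take any $p_1<1/(1+e)$. Since $|(\log f)'|\le1$,

$$
\pi(a):=P(Z=0\mid A=a)\ \ge\ \kappa:=p_0/(p_0+ep_1)>1/2 .
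$$

Let $\delta$ be any Borel function with $|\delta|\le\log(2\kappa)$. Put $d(a,w)=f\{w+\delta(a)\}/f(w)-1$, so that $|d|\le2\kappa-1$. Consider the map

$$
u\ \longmapsto\ \frac{d(a,w)-\{1-\pi(a)\}\,u(a-1,w)}{\pi(a)} .
$$

It is a contraction in the supremum norm. It preserves the set of Borel $u$ with $|u|\le1$ and $\int u(a,w)f(w)\,dw=0$ for all $a$, so it has a fixed point $u$ in that set.

Give $W^*$ the conditional density $f(w)\{1+u(v,w)\}$ at $V=v$. Its density given $A=a$ is then $f\{w+\delta(a)\}$, so $g+\delta$ reproduces both margins. Identification thus fails on a whole interval of values of $p_1$. Applying the logistic distribution function to $A$ and $V$ gives a bounded example in which $T_1>T_0$ fails only at the two endpoints.

No particular probability, such as $1/2$, is always exceptional. In the bounded additive model with a binary instrument, reweighting all laws by $e^{\theta A}$ preserves compatibility. It multiplies the odds by $e^{\theta m_1}$ and tilts the law of $(V,W)$ by $e^{\theta V}$. Hence, for any given $p_1$ and any law of $(V,W)$, all but countably many of these tilts give a lossless combination.

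### 3.3 Identification with a continuous instrument

Now consider the additive model in which $M$ has a density $q$ vanishing outside $[0,\ell]$. Let $\mathcal Q$ be the space of all such densities with the $L^1$ metric. Alternatively, let it be the space of those that are $C^k$ on $\mathbb R$, with the $C^k$ topology, for any $0\le k\le\infty$. Each of these spaces is completely metrizable.

**Theorem 2.** *Fix any law of $(V,W)$ such that the support of $V$ is a compact interval. There is a dense $G_\delta$ set of densities $q\in\mathcal Q$ for which the following holds. For every Borel function $g$, the data combination is lossless and $g$ is identified almost everywhere up to an additive constant.*

The proof exhibits a dense class of such densities. They are finite location mixtures of a smooth kernel, with almost any weights.

## 4. Estimation

Consider the additive model with $A$ in a compact interval $\mathcal A$. For laws $\nu$ on $\mathbb R$ and $\mu$ on $\mathbb R^2$, let $\nu\oplus\mu$ be the law of $(M'+V',W')$, where $M'\sim\nu$ and $(V',W')\sim\mu$ are independent. Let $d_{\mathrm{BL}}$ be the bounded Lipschitz metric.

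**Step 1.** Regress $A$ on $Z$ in $\mathcal O_1$, and let $\hat P_M$ be the empirical law of the fitted values.

**Step 2.** For a candidate function $f$, let $\hat P_f$ be the empirical law of $(A,Y-f(A))$ in $\mathcal O_2$. Solve the convex problem $\hat\Delta(f)=\inf_\mu d_{\mathrm{BL}}(\hat P_f,\hat P_M\oplus\mu)$.

**Step 3.** Let $\hat g$ minimize $\hat\Delta$ over a class $\mathcal G$.

The criterion is unaffected by a translation of $\hat P_M$.

**Assumption 2.** (i) $\mathcal G$ is a compact subset of $C(\mathcal A)$ containing $g$. (ii) Almost surely, $\hat P_M$ converges weakly to a translate of the law $P_M$ of $M$.

Part (i) allows a Hölder ball. Part (ii) holds for cell means when $Z$ is finite-valued.

**Theorem 3.** *Let Assumption 2 hold and $n_1,n_2\to\infty$. Almost surely, every uniform limit point of $\hat g$ belongs to a compatible pair. Consequently, in the setting of Corollary 1,*

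$$
\hat g(v+m_z)-\hat g(v)\to g(v+m_z)-g(v)
$$

*uniformly on the support of $V$. Under Corollary 1(ii) or Theorem 2, $\hat g(a')-\hat g(a)\to g(a')-g(a)$ uniformly on the support of $A$.*

When $g=\boldsymbol\alpha^{\mathrm T}\mathbf b$ and $W$ and $\mathbf b(A)$ are integrable, there is also a closed form. For a bounded vector $\boldsymbol\psi$ with $E\{\boldsymbol\psi(A)\mid V\}=0$,

$$
\boldsymbol\alpha=[E\{\boldsymbol\psi(A)\mathbf b(A)^{\mathrm T}\}]^{-1}E\{\boldsymbol\psi(A)Y\}
$$

whenever the matrix is invertible. Equation (S.1) below constructs such functions.

## 5. Extension

Example 3 shows that exponential tails of $V$ can destroy identification. With lighter tails we have the following result for a binary instrument and an additive first stage, scaled so that $A=Z+V$.

**Assumption 3.** (i) $E(e^{c|V|})<\infty$ for all $c>0$. (ii) $W=\xi(V,L)+\eta$, where $\xi$ is a Borel function, $L$ takes finitely many values, and $\eta\perp\!\!\!\perp(V,L)$.

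The function $\xi$, the law of $\eta$ and the dependence between $L$ and $V$ are arbitrary. So the control function may have any shape. The assumption holds in (2.3) when $(\mathbf U,\varepsilon)$ is Gaussian. It also holds when $\mathbf U$ is finite-valued and $\varepsilon$ has all exponential moments.

**Theorem 4.** *Fix a law of $(V,W)$ satisfying Assumption 3. For Lebesgue almost every $p_1\in(0,1)$, the data combination is lossless for every Borel function $g$.*

Competing structures are not required to satisfy Assumption 3(ii).

Our identification results use only the two population margins. Shuai et al. (2023, Section 7) recover these margins when membership of the datasets is independent of $(Z,Y)$ given $A$. Theorems 1, 2 and 4 therefore also hold under such selection, provided both datasets have positive probability given $A$.

## 6. Discussion

For a bounded treatment and a generic instrument of the kinds considered here, separate instrument–treatment and treatment–outcome datasets identify as much as a linked dataset.

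The results have limits. The exceptional set depends on the unknown confounding law, as Example 2 shows it must. We use full independence of the instrument, and we prove no rate of convergence. The theorem of Shuai et al. (2023) remains useful for heavy-tailed treatments and exceptional instrument laws, when its assumptions are credible. We do not know whether Assumption 3(ii) can be removed for Gaussian $V$, or whether Theorem 2 has a measure-theoretic analogue.

## Supplementary Material

Throughout, $\delta=g^*-g$ for a compatible pair $(g^*,P^*)$, and $E^*$ denotes expectation under $P^*$.

Under Assumption 1 we rename $T_0(V)$ as $V$, so that $T_0$ is the identity. By compactness there is $c>0$ with $T_z(v)\ge v+c$ for all $v\in\mathcal V$ and $z\ge1$. Given bounded Borel functions $\chi$ on $(v_+,\infty)$ and $\bar\psi$ on $\mathcal V$, define

$$
\psi=\chi\ \text{ on }(v_+,\infty),\qquad \psi(v)=\frac{\bar\psi(v)}{p_0}-\sum_{z=1}^Kx_z\,\psi(T_zv)\ \text{ on }\mathcal V. \tag{S.1}
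$$

This determines $\psi$ on $(v_+-c,v_+]$, then on $(v_+-2c,v_+-c]$, and so on, in finitely many steps. The resulting function is bounded, and $E\{\psi(A)\mid V\}=\bar\psi(V)$.

### S1. Three lemmas

**Lemma 1.** *Let $(g^*,P^*)$ be compatible.*

*(i) If $\psi(A)$ is integrable and $E\{\psi(A)\mid V\}=\bar\psi(V)$, then for all real $t$,*

$$
E\big[\psi(A)e^{it\{W-\delta(A)\}}\big]=E^*\big\{\bar\psi(V)e^{itW^*}\big\}.
$$

*(ii) Suppose Assumption 1 holds, or the first stage is additive with $M$ bounded. If $\delta(A)$ is almost surely a function of $V$, then $P^*=P$.*

*Proof.* (i) The variable $W-\delta(A)=W^*$ is a function of $(A,Y)$, so the left side equals $E^*\{\psi(A)e^{itW^*}\}$. Under $P^*$, the instrument has its true law and is independent of $(V,W^*)$. Hence $E^*\{\psi(A)\mid V,W^*\}=\bar\psi(V)$.

(ii) Now $Z\perp\!\!\!\perp(V,W^*)$ under $P$ as well, so (i) gives

$$
E\{\bar\psi(V)e^{itW^*}\}=E^*\{\bar\psi(V)e^{itW^*}\}.
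$$

Under Assumption 1, (S.1) lets us take $\bar\psi(v)=e^{isv}$ for any $s$. In the additive case, $\psi(a)=e^{isa}/E(e^{isM})$ gives the same $\bar\psi$ for all $s$ outside a discrete set. So $(V,W^*)$ has the same characteristic function under $P$ and $P^*$. The law of $(Z,V,W^*)$ is therefore the same under both, and it determines the law of $(Z,A,Y)$. ∎

By a *trigonometric polynomial* we mean a finite sum $\sum_j c_je^{i\lambda_jt}$, with complex coefficients $c_j$ and arbitrary distinct real frequencies $\lambda_j$. The next lemma adapts the standard linear disjointness argument of field theory. What matters is that the field does not depend on the frequencies.

**Lemma 2.** *For continuous $f_1,\dots,f_n:\mathbb R\to\mathbb C$, there is a finitely generated field $\mathbb F\subset\mathbb C$ with the following property. Let $y_1,\dots,y_r\in\mathbb C$ be linearly independent over $\mathbb F$, and let $R_{kj}$ be trigonometric polynomials with rational coefficients. If $\sum_ky_k\sum_jR_{kj}f_j\equiv0$, then $\sum_jR_{kj}f_j\equiv0$ for each $k$.*

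*Proof.* Choose a maximal subfamily $(f_l)_{l\in B}$, possibly empty, that is linearly independent over the ring of trigonometric polynomials. By maximality, each $f_j$ multiplied by some nonzero trigonometric polynomial lies in the span of this subfamily. The product $D$ of these multipliers is nonzero, and

$$
Df_j=\sum_{l\in B}N_{jl}f_l\qquad(j=1,\dots,n)
$$

for some trigonometric polynomials $N_{jl}$. Let $\mathbb F$ be generated by the coefficients of the $N_{jl}$.

Multiply the assumed identity by $D$. Independence of the subfamily gives

$$
\sum_ky_k\sum_jR_{kj}N_{jl}=0\qquad(l\in B).
$$

Each inner sum has coefficients in $\mathbb F$. Comparing coefficients at each frequency shows that each inner sum is zero. Hence $D\sum_jR_{kj}f_j\equiv0$ for each $k$. The zeros of $D$ are isolated, so continuity completes the proof. ∎

The last lemma is a measurable version of the periodicity theorem of Fine and Wilf (1965).

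**Lemma 3.** *Let $0<a<b$ with $a/b$ irrational, and let $I$ be a bounded interval of length at least $b$. If $\delta(v+a)=\delta(v+b)=\delta(v)$ for almost every $v\in I$, then $\delta$ is almost everywhere constant on $I$.*

*Proof.* Take $I=[0,\tau]$, and let $\tilde\delta$ be the $a$-periodic extension of $\delta$ from $[0,a)$. Then $\delta=\tilde\delta$ almost everywhere on $[0,\tau+a]$. So for almost every $v\in[0,a)$,

$$
\tilde\delta(v+b)=\delta(v+b)=\delta(v)=\tilde\delta(v).
$$

Thus $\tilde\delta$ is invariant under an irrational rotation of the circle, and it is constant by ergodicity. ∎

### S2. Proof of Theorem 1 and Corollary 1

*Step 1: a finite relation.* Fix an integer $N>(v_+-v_-)/c$. Consider words $\omega=(z_1,\dots,z_n)$ with letters in $\{1,\dots,K\}$ and length $1\le n\le N$. Put

$$
T_\omega=T_{z_n}\circ\dots\circ T_{z_1},\qquad (-x)^\omega=\prod_{j=1}^n(-x_{z_j}).
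$$

Let $D_\omega$ be the set of $v\in\mathcal V$ whose successive images along $\omega$ first leave $\mathcal V$ at step $n$. It is an interval, possibly empty, on which $T_\omega$ is continuous and strictly increasing.

Iterating (S.1) with $\bar\psi=0$ gives

$$
\psi(v)=\sum_\omega(-x)^\omega\,1(v\in D_\omega)\,\chi(T_\omega v)\qquad(v\in\mathcal V).
$$

The terms whose first letter is $z$ add up to $-x_z\psi(T_zv)$.

Let $\varphi_v$ be the characteristic function of a regular conditional law of $W$ given $V=v$. By Lemma 1(i),

$$
\begin{aligned}
0&=E\Big[\varphi_V(t)\Big\{\psi(V)e^{-it\delta(V)}+\sum_{z=1}^Kx_z\psi(T_zV)e^{-it\delta(T_zV)}\Big\}\Big]\\
&=\sum_\omega(-x)^\omega E\Big[1(V\in D_\omega)\,\chi(T_\omega V)\,\varphi_V(t)\big\{e^{-it\delta(V)}-e^{-it\delta(T_{z_1}V)}\big\}\Big].
\end{aligned}
$$

Define the finite measures $\lambda_\omega(\cdot)=P(V\in D_\omega,\ T_\omega V\in\cdot)$ and $\lambda=\sum_\omega\lambda_\omega$, and let $J_\omega=d\lambda_\omega/d\lambda$. Let $v_\omega$ be the inverse of $T_\omega$ on $T_\omega(D_\omega)$, and set $v_\omega=v_-$ elsewhere. Put

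$$
f_{\omega,s}(t)=J_\omega(s)\,\varphi_{v_\omega(s)}(t).
$$

None of these objects depends on $x$, $g$ or $\delta$.

Substitute $s=T_\omega V$ in each expectation. Since $\chi$ is arbitrary, for $\lambda$-almost every $s$,

$$
\sum_\omega(-x)^\omega\big\{e^{-it\delta(v_\omega(s))}-e^{-it\delta(T_{z_1}v_\omega(s))}\big\}f_{\omega,s}(t)=0 . \tag{S.2}
$$

This holds first for all rational $t$, and then for all real $t$ by continuity.

*Step 2: splitting the relation.* Let $\mathbb F_s$ be the field that Lemma 2 assigns to the finite family $(f_{\omega,s})_\omega$. Call $x$ *bad* if some $g$ and some compatible pair have $P\{\delta(T_zV)\ne\delta(V)\}>0$ for some $z$.

Let $x$ be bad, and fix such $\delta$ and $z$. The sets $D_\omega$ for the constant words $\omega=(z,\dots,z)$ cover $\mathcal V$. So for one constant word $\omega$, of length $n$ say,

$$
P\{V\in D_\omega,\ \delta(T_zV)\ne\delta(V)\}>0 .
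$$

Let $B_x$ be the Borel set of $s$ at which (S.2) holds for all $t$, $J_\omega(s)>0$, and $\delta(v_\omega(s))\ne\delta(T_zv_\omega(s))$. Then $\lambda(B_x)>0$.

We claim that $x_1,\dots,x_K$ are algebraically dependent over $\mathbb F_s$ for every $s\in B_x$. Otherwise distinct monomials in $x$ are linearly independent over $\mathbb F_s$. The expressions in braces in (S.2) are trigonometric polynomials with integer coefficients. By Lemma 2, the terms of (S.2) that share a monomial therefore add up to zero.

The constant word $\omega$ is the only word with monomial $x_z^n$, so its term vanishes identically. But $f_{\omega,s}(0)=J_\omega(s)>0$, and the expression in braces is nonzero for small $t\neq0$. This contradiction proves the claim.

*Step 3: one field for all $s$.* Let $\mathcal E_j$ be the set of bad $x$ with $\lambda(B_x)>1/j$. Suppose $\mathcal E_j$ contained an infinite sequence $x^{(1)},x^{(2)},\dots$ whose coordinates, taken all together, are algebraically independent over $\mathbb Q$.

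Since $\lambda$ is finite, $\lambda(\limsup_kB_{x^{(k)}})\ge1/j$. So some $s$ lies in infinitely many of the sets $B_{x^{(k)}}$. Let $\tau<\infty$ be the transcendence degree of $\mathbb F_s$ over $\mathbb Q$, and adjoin to $\mathbb F_s$ the coordinates of $n$ of the corresponding points.

By Step 2, each point raises the transcendence degree by at most $K-1$. The resulting degree is thus at most $\tau+n(K-1)$. It is also at least $nK$, which is impossible for $n>\tau$.

Now choose points of $\mathcal E_j$ one after another, each with coordinates algebraically independent over the field generated by its predecessors. We have shown that this process stops after finitely many steps. Let $\mathbb K_j\subset\mathbb R$ be the field generated by the chosen points. Every point of $\mathcal E_j$ has algebraically dependent coordinates over $\mathbb K_j$. Let $\mathbb K$ be the field generated by all the $\mathbb K_j$, which is countable.

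If $x_1,\dots,x_K$ are algebraically independent over $\mathbb K$, then $x$ is not bad. So $\delta(A)=\delta(V)$ almost surely for every compatible pair, and Lemma 1(ii) gives $P^*=P$. Finally, there are only countably many nonzero polynomials over $\mathbb K$. The zero set of each is Lebesgue null, and is finite when $K=1$. ∎

*Proof of Corollary 1.* A compatible pair for $Z$ induces one for the instrument $M$. By Theorem 1, it satisfies $\delta(V+m_z)=\delta(V)$ almost surely for all $z$. Conversely, any such $\delta$ makes $(g+\delta,P)$ compatible. This gives the equivalence in (i).

If $\delta$ is a nonconstant polynomial, then $\delta(v+m_1)-\delta(v)$ is a nonzero polynomial. It cannot vanish almost surely at a continuously distributed $V$.

For (ii), Lemma 3 shows that $\delta$ is almost everywhere constant on $\mathcal V$, and $\delta(A)=\delta(V)$ almost surely. ∎

### S3. Proof of Theorem 2

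Let $\mathcal V=[v_-,v_+]$ be the support of $V$. Call a Borel function $\delta$ *admissible* for $q$ if

$$
(A,\ W-\delta(A))\ \overset{d}{=}\ (M'+V',\ W'), \tag{S.3}
$$

where $M'\sim q$ is independent of $(V',W')\sim\mu$, and $\mu$ is some law whose first margin is that of $V$. This notion does not involve $g$, and it is unaffected by adding a constant to $\delta$. Every compatible pair gives an admissible $\delta$. By Lemma 1(ii), it suffices to find a dense $G_\delta$ set of $q$ for which $\delta(A)$ is almost surely constant whenever $\delta$ is admissible.

Let $\mathcal Q_+$ be the set of $q\in\mathcal Q$ that are positive almost everywhere on $[0,\ell]$. It is a $G_\delta$ set, because the densities vanishing on a subset of $[0,\ell]$ of measure at least $1/j$ form a closed set. To see this, pass to an almost everywhere convergent subsequence and take the upper limit of the zero sets.

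We use the following fact twice.

**(F)** If a function is almost everywhere constant on $(v,v+\ell)$ for almost every value $v$ of $V$, then it is almost everywhere constant on $(v_-,v_++\ell)$.

This holds because such $v$ are dense in $\mathcal V$, so the intervals overlap and cover $(v_-,v_++\ell)$.

*Step 1: a dense set.* Let $\kappa_h$ be a smooth density that is positive exactly on $(0,h)$. Consider mixtures

$$
q=\sum_{z=0}^Kp_z\,\kappa_h(\cdot-m_z),\qquad 0=m_0<\dots<m_K=\ell-h,
$$

where all $p_z>0$, consecutive knots are less than $h$ apart, $m_2<h$, and $m_1/m_2$ is irrational. These mixtures belong to $\mathcal Q_+$.

They are dense in $\mathcal Q$. Given a density, rescale it to $[0,\ell-h]$ and convolve it with $\kappa_h$; the result converges to the given density as $h\to0$. For fixed $h$, approximate the mixing law weakly by discrete laws of the stated form. The corresponding mixtures converge in $C^\infty$.

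For such a mixture, $M$ has the law of $M_0+\zeta$, where $P(M_0=m_z)=p_z$ and $\zeta\sim\kappa_h$ is independent. By (S.3), an admissible $\delta$ gives a compatible pair in the model with the finite instrument $M_0$ and disturbances $(V+\zeta,W)$. By Theorem 1, for almost all weights every admissible $\delta$ satisfies

$$
\delta(V+\zeta+m_z)=\delta(V+\zeta)\quad\text{almost surely, for all }z .
$$

By Lemma 3, $\delta$ is almost everywhere constant on $(v,v+h)$ for almost every value $v$ of $V$. It takes the same value on the translates of this interval by the $m_z$, which cover $(v,v+\ell)$. By (F), $\delta(A)$ is almost surely constant.

*Step 2: closed sets of failures.* Let $\mathcal N_j$ be the set of $q\in\mathcal Q_+$ that have an admissible $\delta$ such that

$$
0\text{ is a median of }\delta(A),\qquad E\min\{1,|\delta(A)|\}\ge1/j. \tag{S.4}
$$

We show that $\mathcal N_j$ is closed in $\mathcal Q_+$. Let $q_n\in\mathcal N_j$ converge to $q\in\mathcal Q_+$, with corresponding $\delta_n$ and $\mu_n$. Then $q_n\to q$ in $L^1$. Along a subsequence, $\mu_n$ converges weakly to a law $\mu$ on the compact space $\mathcal V\times[-\infty,\infty]$.

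For a continuous real function $f$ on $[-\infty,\infty]$ and $d\in[-\infty,\infty]$, put

$$
G_f(a,d)=E\{q(a-V)f(W-d)\},\qquad H_f(a)=\int q(a-v)f(w)\,d\mu(v,w).
$$

Define $G_{f,n}$ and $H_{f,n}$ in the same way from $q_n$ and $\mu_n$. Admissibility says that $G_{f,n}\{a,\delta_n(a)\}=H_{f,n}(a)$ almost everywhere. We also have

$$
\int\sup_d|G_{f,n}(a,d)-G_f(a,d)|\,da\le\|f\|_\infty\|q_n-q\|_1\to0 .
$$

Moreover, $H_{f,n}\to H_f$ in $L^1$. If $q_n$ and $q$ are replaced by one continuous, compactly supported function, this follows from weak convergence and bounded convergence. The general case follows by approximation, since the map $q\mapsto H_f$ has norm at most $\|f\|_\infty$ on $L^1$, whatever $\mu$ is. Therefore

$$
G_f\{a,\delta_n(a)\}\to H_f(a)\quad\text{in }L^1 . \tag{S.5}
$$

Take $f=\arctan$. Wherever the density $Eq(a-V)$ of $A$ is positive and finite, $G_f(a,\cdot)$ is continuous and strictly decreasing on $[-\infty,\infty]$. So along a further subsequence, $\delta_n(A)$ converges almost surely to a limit $\delta(A)\in[-\infty,\infty]$. By dominated convergence and (S.5), $G_f\{a,\delta(a)\}=H_f(a)$ almost everywhere for every $f$. This is (S.3), with the second coordinate in $[-\infty,\infty]$.

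The laws of $A$ under $q_n$ converge in total variation to its law under $q$. Together with the almost sure convergence, this shows that $\delta$ satisfies (S.4).

It remains to show that $\delta$ is finite. By (S.3),

$$
1\{\delta(M'+V')=+\infty\}=1(W'=-\infty)\quad\text{almost surely.}
$$

Since $M'$ is independent of $(V',W')$ and $q\in\mathcal Q_+$, fact (F) applies to the indicator of $\{\delta=+\infty\}$. So $P\{\delta(A)=+\infty\}$ is zero or one, and it is zero because $0$ is a median. The same argument applies to $-\infty$. Hence $q\in\mathcal N_j$.

*Step 3: conclusion.* The set $\mathcal Q_+\setminus\bigcup_j\mathcal N_j$ consists exactly of those $q\in\mathcal Q_+$ for which every admissible $\delta(A)$ is constant. It is a $G_\delta$ set by Step 2, and it is dense by Step 1. ∎

### S4. Proof of Theorem 3

By translation invariance of the criterion, we may suppose that $\hat P_M\to P_M$. Let $P_f$ be the law of $(A,Y-f(A))$, and put $\Delta(f)=\inf_\mu d_{\mathrm{BL}}(P_f,P_M\oplus\mu)$.

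The maps $f\mapsto P_f$ and $f\mapsto\hat P_f$ are 1-Lipschitz from the supremum norm to $d_{\mathrm{BL}}$. Almost sure weak convergence of empirical laws and compactness of $\mathcal G$ therefore give $\sup_{f\in\mathcal G}d_{\mathrm{BL}}(\hat P_f,P_f)\to0$. Also, for every $\mu$,

$$
d_{\mathrm{BL}}(\hat P_M\oplus\mu,\ P_M\oplus\mu)\le d_{\mathrm{BL}}(\hat P_M,P_M).
$$

So $\hat\Delta\to\Delta$ uniformly on $\mathcal G$, almost surely. Since $\Delta$ is continuous and $\Delta(g)=0$, every limit point $f$ of $\hat g$ has $\Delta(f)=0$.

For such an $f$, take $\mu_k$ with $P_M\oplus\mu_k\to P_f$. As $M$ is bounded, the $\mu_k$ are tight, so $P_f=P_M\oplus\mu$ for some $\mu$. The characteristic function of $M$ has isolated zeros, so the first margin of $\mu$ is the law of $V$. Drawing $(V,W^*)\sim\mu$ independently of $Z$ now gives a compatible pair with $g^*=f$.

The remaining statements follow from the identification results, continuity of $f-g$ and compactness of $\mathcal G$. ∎

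### S5. Proof of Theorem 4

We use two known inequalities, in which $|\cdot|$ applied to a set denotes Lebesgue measure.

**(T)** Turán's lemma (Nazarov, 1993). There is an absolute constant $C$ such that, for a trigonometric polynomial $R$ with $n$ real frequencies and intervals $I\subset I'$,

$$
\sup_{I'}|R|\le(C|I'|/|I|)^{n-1}\sup_I|R|.
$$

**(S)** The sublevel set estimate (see Carbery, Christ and Wright, 1999). If a smooth real function satisfies $|F^{(k)}|\ge b>0$ on an interval, with $k\ge1$, then $|\{|F|\le u\}|\le C_k(u/b)^{1/k}$ within that interval. The constant $C_k$ depends only on $k$.

*Step 1: a series relation.* Put $\theta=p_0/p_1$ and $S=V-\lfloor V\rfloor$. Let $L$ take the values $1,\dots,r$, and write

$$
J_{kl}(s)=P(\lfloor V\rfloor=k,\ L=l\mid S=s),\qquad u_n(s,\theta)=\sum_{|k|>n}\sum_l\theta^kJ_{kl}(s).
$$

By Assumption 3(i), for almost every $s$ we have $\sum_{k,l}B^{|k|}J_{kl}(s)<\infty$ for all $B>0$. We consider only such $s$. Then $u_n(s,\theta)$ tends to zero faster than any exponential in $n$, uniformly for $\theta$ in compact subsets of $(0,\infty)$.

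For bounded Borel $\chi$, let $\psi(a)=(-\theta)^{\lfloor a\rfloor}\chi(a-\lfloor a\rfloor)$. Then $\psi(A)$ is integrable, and $p_0\psi(v)+p_1\psi(v+1)=0$. Lemma 1(i) gives

$$
E(e^{it\eta})\,E\big[\psi(V)e^{it\xi(V,L)}\{e^{-it\delta(V)}-e^{-it\delta(V+1)}\}\big]=0 .
$$

The first factor is nonzero on an interval $I$ around $0$. Since $\chi$ is arbitrary, for almost every $s$ the continuous function

$$
\Phi(t)=\sum_{k,l}(-\theta)^kJ_{kl}(s)\,e^{it\xi(s+k,l)}\big\{e^{-it\delta(s+k)}-e^{-it\delta(s+k+1)}\big\}
$$

vanishes on $I$.

The partial sum of $\Phi$ over $|k|\le n$ has at most $2r(2n+1)$ frequencies, and it is bounded by $2u_n$ on $I$. By (T), these partial sums tend to zero on every bounded interval. So $\Phi\equiv0$.

The function $\Phi$ is the Fourier transform of a finite signed measure, which must therefore be zero. Its mass at a point $y$ is

$$
F_e(\theta):=\sum_k(-\theta)^k\sum_le_{kl}J_{kl}(s)=0, \tag{S.6}
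$$

where

$$
e_{kl}=1\{\xi(s+k,l)-\delta(s+k)=y\}-1\{\xi(s+k,l)-\delta(s+k+1)=y\}\in\{-1,0,1\}.
$$

Suppose that $\sum_lJ_{jl}(s)>0$ and $\delta(s+j)\ne\delta(s+j+1)$ for some $j$. A nonzero finite measure differs from each of its nontrivial translates. So $y$ can be chosen to make the $j$th coefficient of (S.6) nonzero.

*Step 2: such series have few zeros.* For fixed $s$ and $j$, let $\mathcal F_{s,j}$ be the family of all series $F_e$, with $e_{kl}\in\{-1,0,1\}$, whose $j$th coefficient is nonzero. The allowed arrays $e$ form a compact set in the product topology. Hence $\mathcal F_{s,j}$ is a compact family of analytic functions on $\mathbb C\setminus\{0\}$, and it does not contain the zero function.

Fix a compact interval $\Theta\subset(0,\infty)$. Each member of the family has a nonzero derivative of some order at each point. By compactness, there are $N\ge1$ and $b>0$ such that

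$$
\max_{0\le k\le N}|F^{(k)}(\theta)|\ge2b\qquad(F\in\mathcal F_{s,j},\ \theta\in\Theta).
$$

The derivatives up to order $N+1$ are uniformly bounded on $\Theta$. So $\Theta$ splits into a fixed number of intervals, on each of which some derivative of $F$ of order at most $N$ is at least $b$ in modulus. By (S), there is a constant $C'$ such that

$$
|\{\theta\in\Theta:|F(\theta)|\le u\}|\le C'u^{1/N}\qquad(F\in\mathcal F_{s,j},\ 0\le u<b). \tag{S.7}
$$

Let $\mathcal Z_j$ be the Borel set of pairs $(s,\theta)$ with the following property. For every $n\ge|j|$, some $F_e\in\mathcal F_{s,j}$ with $e_{kl}=0$ for $|k|>n$ satisfies $|F_e(\theta)|\le u_n(s,\theta)$. By truncation, $(s,\theta)\in\mathcal Z_j$ whenever $\theta$ is a zero of a member of $\mathcal F_{s,j}$.

By (S.7), for large $n$ the section of $\mathcal Z_j$ at $s$ meets $\Theta$ in a set of measure at most

$$
3^{r(2n+1)}\,C'\,\Big\{\sup_{\theta\in\Theta}u_n(s,\theta)\Big\}^{1/N},
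$$

and this bound tends to zero.

*Step 3: conclusion.* The sets $\mathcal Z_j$ do not depend on $g$ or $\delta$. By Fubini's theorem, almost every $\theta$ satisfies $P\{(S,\theta)\in\bigcup_j\mathcal Z_j\}=0$. For such $\theta$, Step 1 shows that every compatible pair has $\delta(V+1)=\delta(V)$ almost surely. Lemma 1(ii) completes the proof. ∎
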